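\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\Prune}{\mathsf{Prune}}
\newcommand{\Epoch}{\mathsf{Epoch}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Sk}{\mathcal{T}}

\begin{document}

\title{Three Regimes in the Locality of Ruling Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $(\alpha,\beta)$-ruling set is a set of nodes at pairwise distance at least $\alpha$ that comes within distance $\beta$ of every node. The case $(2,1)$ is the maximal independent set problem, whose randomized complexity in the $\LOCAL$ model is known up to a $\log\log n$ factor. For all other constant pairs with $\beta\ge\alpha-1$, the best bounds we are aware of are exponentially far apart. We show that the problem passes through three regimes as $\beta/(\alpha-1)$ grows. Call the time needed to reach any one fixed node with probability $1/2$ the \emph{local complexity}. For every constant $\alpha\ge2$:
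\begin{itemize}
\item If $\alpha-1\le\beta<2(\alpha-1)$, the local complexity is $\Theta(\log n/\log\log n)$. Hence Luby's algorithm, run on a power of the graph, is optimal up to a $\log\log n$ factor on this whole range.
\item If $\beta=2(\alpha-1)$, where $O(\sqrt{\log n})$ rounds are known to suffice, then $\Omega((\log n/\log\log n)^{1/4})$ rounds are necessary. For $\alpha=2$ the exponent improves to $1/3$.
\item If $\beta>\frac52(\alpha-1)$, the local complexity is $O(\log\log n)$. This is a guarantee for each node, not a high probability guarantee for all nodes at once.
\end{itemize}
The lower bounds also apply to algorithms that succeed with high probability. The range $2(\alpha-1)<\beta\le\frac52(\alpha-1)$, which is empty for $\alpha=2$, remains open.
\end{abstract}

\section{Introduction}

Ruling sets, introduced by Awerbuch, Goldberg, Luby, and Plotkin~\cite{AGLP}, are the basic way to choose well-spread representatives in a network. We study their randomized complexity in the $\LOCAL$ model~\cite{Linial}. The $n$-node input graph is also the communication network. Nodes have distinct IDs and know $n$. In each synchronous round a node may send an arbitrary message to each neighbor, and only rounds are counted.

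\begin{description}
\item[\sc $(\alpha,\beta)$-Ruling Set] Find a node set $I$ such that distinct members of $I$ are at distance at least $\alpha$, and every node is within distance $\beta$ of $I$.
\end{description}

Throughout, $k=\alpha-1$ and $\beta\ge k$, so that a solution exists. A set is \emph{separated} if its members are pairwise more than $k$ apart. An algorithm \emph{serves} a node $v$ by round $T$ if the nodes that have joined $I$ by then are separated and one of them is within distance $\beta$ of $v$.

Running time can be measured in two ways. The classical requirement is to serve all nodes with high probability. The \emph{local complexity}, in the sense of Ghaffari~\cite{Gha}, is the least $T$ for which some algorithm always keeps $I$ separated and serves each fixed node of each graph by round $T$ with probability at least $1/2$. The difference between the two measures is the union bound barrier described by Barenboim, Elkin, Pettie, and Schneider~\cite{BEPS} (BEPS). Our lower bounds hold for both measures. Our algorithm is for the second.

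\subsection{The State of the Art in Ruling Sets}

Table~\ref{tab} summarizes the randomized bounds for general graphs.

\paragraph{Lower Bounds}
Kuhn, Moscibroda, and Wattenhofer~\cite{KMW} (KMW) proved that a maximal independent set (MIS) requires $\Omega(\sqrt{\log n/\log\log n})$ rounds. Khoury and Schild raised this to $\Omega(\sqrt{\log n})$~\cite{KS25} and recently to $\Omega(\log n/\log\log n)$~\cite{KS26}. BEPS asked whether any nontrivial lower bound holds for $(2,\beta)$-ruling sets with $\beta>1$, and noted that the KMW bound does not apply to them. Round elimination has since given $\Omega(\log\log n/\log\log\log n)$ for constant $\beta$ and high probability algorithms~\cite{BBO,BBKO}. Baumecker, Latypov, Maus, and Uitto~\cite{BLMU} point out the exponential gap that remains.

The usual hard instances cannot close this gap. A $(2,2)$-ruling set can be found in $O(\log^* n)$ rounds on line graphs~\cite{KMWe}, and in $\poly(\log\log n)$ rounds on graphs of girth at least 7~\cite{BMU} or bounded arboricity~\cite{BLMU}. Its node-averaged complexity is $O(1)$~\cite{BGKO}, so hard nodes must be rare.

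\paragraph{Algorithms}
An MIS can be found in $O(\log n)$ rounds~\cite{Luby,ABI}. Bar-Yehuda, Censor-Hillel, Ghaffari, and Schwartzman~\cite{BCGS} showed that $O(\log\Delta/\log K+K^2\log(1/\delta))$ rounds serve each node with probability $1-\delta$, where $\Delta$ is the maximum degree and $K\ge2$ is a parameter. So the local complexity of MIS is $O(\log n/\log\log n)$. Sparsification~\cite{KP,BKP,BEPS}, followed by the MIS algorithm of~\cite{Gha,RG}, gives $(2,b)$-ruling sets in $O(b\log^{1/b}\Delta)+\poly(\log\log n)$ rounds. An $O(\log\log n)$ running time was known for $b=\Theta(\log\log n)$~\cite{GV,SEW}. For $\alpha>2$ the standard method is to compute a $(2,\lfloor\beta/k\rfloor)$-ruling set of the $k$th power of the graph.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\multicolumn{1}{l}{\sc Citation}&\multicolumn{1}{l}{\sc Range}&\multicolumn{1}{l}{\sc Rounds}&\multicolumn{1}{l}{\sc Measure}\\\hline
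\cite{KS26} & $(\alpha,\beta)=(2,1)$ & $\Omega(\log n/\log\log n)$ & both\\
\cite{BBO,BBKO} & all & $\Omega(\log\log n/\log\log\log n)$ & high probability\\\hline
\cite{Luby,ABI} & all & $O(\log n)$ & both\\
\cite{BCGS} & all & $O(\log n/\log\log n)$ & local\\
\cite{BKP,Gha,RG} & $\beta\ge bk$ & $O(\log^{1/b}n)$ & both\\\hline
 & $\beta<2k$ & $\Omega(\log n/\log\log n)$ & both\\
{\bf This paper} & $\beta=2k$ & $\Omega((\log n/\log\log n)^{1/4})$ & both\\
 & $(\alpha,\beta)=(2,2)$ & $\Omega((\log n/\log\log n)^{1/3})$ & both\\
 & $\beta>5k/2$ & $O(\log\log n)$ & local\\\hline
\end{tabular}
\caption{\label{tab}Randomized bounds for constant $\alpha=k+1$, $\beta$, and integer $b$.}
\end{table}

\subsection{The Subdivision Barrier}

The reduction to power graphs suggests that only $\lfloor\beta/k\rfloor$ matters. This is true of the variant, also used by BEPS, in which $I$ must lie in a prescribed set $U$ and need only dominate $U$. Replace each edge of a graph by a path of length $k$, and let $U$ be the original nodes. A solution is then a $(2,\lfloor\beta/k\rfloor)$-ruling set of the original graph.

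For the standard problem this argument fails, because the algorithm may choose the new nodes. One can try to keep them out by making each look like a member of a large symmetric set of conflicting nodes. But those conflicts are again paths, with new nodes of their own. Worse, symmetry forces each member of the set to come with its own copy of the original graph, and these copies are close enough to help the algorithm.

This obstacle can be overcome for $\beta\le2k$, but not in general. For $5k/2<\beta<3k$ the prescribed-set variant has local complexity $\log^{\Omega(1)}n$, by Theorem~\ref{thm:two} and subdivision. The standard problem has local complexity $O(\log\log n)$, by Theorem~\ref{thm:alg}. The first such pair is $(\alpha,\beta)=(4,8)$.

\subsection{New Results}

\paragraph{Below $2k$}
Theorem~\ref{thm:one} gives an $\Omega(\log n/\log\log n)$ lower bound for constant $\alpha$ and $\beta<2k$. With~\cite{BCGS} this determines the local complexity. The range is the largest possible, since $O(\sqrt{\log n})$ rounds suffice at $\beta=2k$. Corollary~\ref{cor:large} gives $\Omega(\alpha\log n/\log\log n)$ when $\beta\le(2-\epsilon)k$ and $\alpha\le n^{1-\epsilon}$.

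The case $\alpha=2$ is the theorem of Khoury and Schild~\cite{KS26}. They too place large cliques on a treelike skeleton and bound the probability that a clique is occupied. Their proof uses random edges, entropy, and round elimination. Ours uses an explicit group action and a union bound.

\paragraph{At $2k$}
Theorem~\ref{thm:two} shows that the complexity drops only polynomially at $\beta=2k$. This gives a KMW-type answer to the question of BEPS. The construction nests three chains of hidden information, one of which is the geometric hierarchy of KMW. The use of symmetric loops in both lower bounds is borrowed from~\cite{GHS,BGKO}.

\paragraph{Above $5k/2$}
Theorem~\ref{thm:alg} gives an always correct algorithm for $\beta\ge(5/2+\epsilon)k$. It serves each node with probability $1-\delta$ in $O(\alpha\log\log n\log(1/\delta))$ rounds. It merges clusters by sampling, as in Baswana and Sen~\cite{BS}, on the doubly exponential schedule of Gfeller and Vicari~\cite{GV}, and sets unlucky nodes aside as in BEPS. The new step lets a cluster claim nodes outside itself. This enlarges the radius within which few clusters can survive, and the enlargement can be iterated.

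\subsection{Organization}

Section~\ref{sec:prelim} reduces lower bounds to statements about marginal probabilities. Section~\ref{sec:alg} presents the algorithm. Sections~\ref{sec:one} and~\ref{sec:two} prove the lower bounds for $\beta<2k$ and $\beta=2k$. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Views and Masses}

Fix a $T$-round algorithm for $n$-node graphs and put $\tau=T+\alpha$. The \emph{view} of a node is the rooted subgraph induced by its ball of radius $\tau$. Our constructions are infinite graphs with small balls. The next lemma extracts finite instances from them.

\begin{lemma}\label{lem:mass}
Let $\beta\le2k$. There is a nonnegative function $\mu$ on isomorphism types of views with the following properties. Let $G$ be any graph whose balls of radius $\tau+2k$ have at most $n$ nodes. Call $\mu(x)$, the value on the view of $x$, the \emph{mass} of $x$.
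\begin{enumerate}
\item A set of nodes at pairwise distance at most $k$ has total mass at most 1.
\item If the ball of radius $\beta$ around $v$ has mass $\eta$, then on some $n$-node instance the algorithm serves $v$ with probability at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use a random permutation of $\{1,\dots,n\}$ as the IDs, and let each node order its edges by its neighbors' IDs. Run the algorithm. Then let each chosen node withdraw if another chosen node is within distance $k$. The result is always separated, and a separated output is unchanged.

Whether $x$ remains is determined by the IDs and random bits in its view. The probability that it remains therefore depends only on the isomorphism type of the view; call it $\mu(x)$. Now take the ball of radius $\tau+2k$ around a member of the set, or around $v$, and pad it with isolated nodes. Part 1 holds because at most one member remains. Part 2 follows from the union bound and by fixing the IDs.
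\end{proof}

\subsection{Miscellany}

Logarithms are to base 2. In Sections~\ref{sec:one} and~\ref{sec:two}, hidden constants may depend on $k$, and the parameter $h$ is sufficiently large.

\section{An Algorithm for $\beta>5k/2$}\label{sec:alg}

Fix $\epsilon>0$ and let $\beta\ge(5/2+\epsilon)k$. We may assume that $\epsilon\le1/2$ and $\beta\le3k$. All distances are measured in $G$, and all nodes keep relaying messages.

The algorithm repeats the procedure $\Epoch$ of Figure~\ref{fig:alg}. An epoch maintains a shrinking set $A$ of \emph{live} nodes. Each live node carries a \emph{name}, which is the ID of some nearby node. For $S\subseteq A$, the \emph{$r$-spread of $S$ at $v$} is the number of distinct names carried by nodes of $S$ within distance $r$ of $v$. The epoch also creates node sets called \emph{zones}, from which it eventually takes the new members of $I$.

For $k\le r\le2k$ define
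\[
t(r)=\lfloor(r-k)/2\rfloor\qquad\text{and}\qquad r^+=\min\{2k,\ \beta-k+t(r)\}.
\]
Let $r_0=k$, $r_{j+1}=r_j^+$, and $J=\lceil\log(1+1/(2\epsilon))\rceil$. Let $D_0$ be a large constant depending on $J$.

\begin{figure}[t]
\centering
\framebox{\begin{minipage}{5.9in}\small
$\Prune(S,r,N)$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Every name draws a uniform rank in $[0,1]$. A node $w\in S$ \emph{wins} if its name has the highest rank among the names carried by nodes of $S$ within distance $r$ of $w$.
\item For each name, the nodes of $G$ within distance $t(r)$ of its winners form a zone.
\item Simultaneously remove from $A$ every node within distance $\beta-k$ of a zone (it is \emph{covered}), and every other node at which the $r^+$-spread of $S$ exceeds $N$ (it is \emph{deferred}).
\end{enumerate}
$\Epoch$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $A\leftarrow\{v\mid\dist(v,I)>\beta\}$, each node carrying its own ID. Set $A_1\leftarrow A$, $A_2\leftarrow\emptyset$, $D\leftarrow n$.\\
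\emph{(Nodes removed from $A$ are also removed from $A_1$ and $A_2$.)}
\item While $D\ge D_0$, execute the following \emph{phase}, where $F=D^{1/(4J)}$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $\Prune(A_1,k,DF)$, then $\Prune(A_2,k,DF)$.
\item For $j$ from 1 to $J-1$: $\Prune(A,r_j,2DF^{j+1})$.
\item Mark each name with probability $D^{-5/8}$. Each live node that sees a marked name on a live node within distance $k$ adopts one such name. These nodes form the new $A_1$, and the other live nodes form the new $A_2$.
\item $D\leftarrow D^{3/4}$. Defer each $v\in A_i$ at which the $k$-spread of $A_i$ exceeds $D$.
\end{enumerate}
\item $\Prune(A_1,k,\infty)$, then $\Prune(A_2,k,\infty)$.
\item Add to $I$ a maximal separated subset of each zone.
\end{enumerate}
\end{minipage}}
\caption{\label{fig:alg}One epoch of the algorithm.}
\end{figure}

\subsection{Analysis of $\Prune$}

\begin{lemma}\label{lem:valid}
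After an epoch, $I$ is separated and every covered node is within distance $\beta$ of $I$.
\end{lemma}

\begin{proof}
In one call to $\Prune$, winners with different names are more than $r$ apart. Their zones are therefore more than $r-2t(r)\ge k$ apart. A new zone lies within distance $k/2$ of live nodes, and live nodes are more than $\beta-k$ from all earlier zones and from $I$. So the new zone is more than $\beta-3k/2>k$ from these sets. Finally, after Step 4 every node of a zone is within distance $k$ of $I$.
\end{proof}

\begin{lemma}\label{lem:prune}
Suppose the $r$-spread of $S$ is at most $D$ at every node of $S$. Then $\Prune(S,r,N)$ defers any given node with probability at most $D/N$.
\end{lemma}

\begin{proof}
Suppose the $r^+$-spread of $S$ at $v$ is $N'>N$. For each of these $N'$ names choose a node $w_i\in S$ that carries it and is within distance $r^+$ of $v$. If $w_i$ wins, its zone extends $t(r)$ steps toward $v$, so $v$ is covered.

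Let $E_i$ be the event that the name of $w_i$ ranks first among the $N'$ names together with the at most $D$ names of $S$ within distance $r$ of $w_i$. The events $E_i$ are disjoint, each has probability at least $1/(N'+D)$, and $E_i$ implies that $w_i$ wins. So $v$ is uncovered with probability at most $D/(N'+D)\le D/N$.
\end{proof}

Thus $\Prune$ turns a bound on the spread at radius $r$ into a slightly weaker bound at radius $r^+$. The next lemma is the source of the constant $5/2$.

\begin{lemma}\label{lem:radii}
$r_J=2k$.
\end{lemma}

\begin{proof}
Let $e=\beta-2k$, so that $2e-k$ is a positive integer and at least $2\epsilon k$. We have $r_{j+1}-k=\min\{k,\ e+\lfloor(r_j-k)/2\rfloor\}$. By induction, $r_j-k=\min\{k,\ 2e-\lceil2e/2^j\rceil\}$. This equals $k$ once $2^j\ge2e/(2e-k)$, and $2e/(2e-k)\le1+1/(2\epsilon)$.
\end{proof}

\subsection{Analysis of an Epoch}

\begin{lemma}\label{lem:epoch}
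A node $v$ that is live at the start of an epoch is covered with probability at least $1/(2D_0)$.
\end{lemma}

\begin{proof}
At the start of each phase, and at Step 3, the $k$-spread of $A_i$ is at most $D$ at every node of $A_i$. This is trivial at first and is enforced by Step 2d afterwards.

Consider one phase, and let $D$ denote its initial value. After Step 2a the $r_1$-spread of $A$ is at most $2DF$ at every live node. After the $j$th call in Step 2b the $r_{j+1}$-spread is at most $2DF^{j+1}$. By Lemma~\ref{lem:prune}, each of these $J+1$ calls defers $v$ with probability at most $1/F$. By Lemma~\ref{lem:radii}, the $2k$-spread is now at most $2D^{5/4}$ at every live node.

If $v$ joins $A_2$ and is deferred in Step 2d, then it saw more than $D^{3/4}$ names within distance $k$, none of them marked. This has probability at most $\exp(-D^{1/8})\le D^{-1/8}$. If $v$ joins $A_1$, every name of $A_1$ within distance $k$ of $v$ is a marked name that was present within distance $2k$. The expected number of these is at most $2D^{5/8}$. By Markov's inequality it exceeds $D^{3/4}$ with probability at most $2D^{-1/8}$.

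So the phase defers $v$ with probability at most $(J+4)D^{-1/(8J)}$. Read backwards, the values of $D$ in the phases are at least $D_0,D_0^{4/3},D_0^{16/9},\dots$. For large $D_0$ the total probability of deferral is at most $1/2$. If $v$ is still live when its part is pruned in Step 3, it competes with fewer than $D_0$ names. It then wins, and is covered, with probability at least $1/D_0$.
\end{proof}

\begin{theorem}\label{thm:alg}
Fix $\epsilon>0$ and let $\beta\ge(5/2+\epsilon)(\alpha-1)$. There is a randomized algorithm for $(\alpha,\beta)$-ruling sets that always keeps $I$ separated and, for every $\delta\le1/2$, serves each fixed node with probability $1-\delta$ within $O(\alpha\log\log n\log(1/\delta))$ rounds. In particular, for constant $\alpha$ and $\beta>\frac52(\alpha-1)$ the local complexity is $O(\log\log n)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:valid} and~\ref{lem:epoch}, $O(\log(1/\delta))$ epochs suffice. An epoch has $O(\log\log n)$ phases. At its start, each node draws all the ranks and marks that its ID will need, and these travel with the name. A phase then takes $O(Jk)$ rounds. A name moves at most $k$ steps per phase, so each zone lies within distance $O(k\log\log n)$ of the node whose ID names it. That node gathers its neighborhood and performs Step 4 for the zone.
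\end{proof}

\section{A Lower Bound for $\beta<2k$}\label{sec:one}

We build a graph in which the ball of radius $2k-1$ around one node $v$ has mass $o(1)$. Every node in that ball will conflict with many copies of itself that have the same view, so its mass is small. Those copies bring further nodes into the ball. We arrange that the algorithm cannot tell which of them are close to $v$.

\subsection{Keys and Gates}

Put $m=2k$. Let $h=\Theta(\tau)$ and word lengths $w_0,\dots,w_m$ be parameters. A \emph{role} of level $\ell$ is a string $r\in\{0,1\}^\ell$. A \emph{key} $y$ has one bit string $y^r$ for each role of level at most $m$. If $r$ has level $\ell$, then $y^r$ consists of $h$ \emph{words} of $w_\ell$ bits each.

A \emph{gate} $\pi$ of level $\ell$ names a position $d_r$ and a bit $\sigma_r$ for each role $r$ of level $\ell$. There are $P_\ell=(2hw_\ell)^{2^\ell}$ such gates. We say that $\pi$ \emph{hits} $y$ at $r$ if bit $d_r$ of $y^r$ equals $\sigma_r$. The gate is \emph{shut} for $y$ if it hits at some $r$ for which $d_r$ lies in the first word.

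For $s\in\{0,1\}^{w_\ell}$, define the key $y\cdot(\pi,s)$ as follows. For each $r$ at which $\pi$ hits $y$, take the word of $y^r$ just before the one containing $d_r$, if there is one, and XOR it with $s$. This does not change where $\pi$ hits, so it is an action of $\mathbb Z_2^{w_\ell}$ on keys.

Let $\Gamma_\ell$ be the free product of these groups over all gates of level $\ell$, and let $\Gamma=\Gamma_0\times\dots\times\Gamma_m$. Different levels act on different strings, so $\Gamma$ acts on keys. Its elements are called \emph{sites}, and multiplication by a generator $(\pi,s)$ is a \emph{step}.

\subsection{The Graph}

The graph $G(\zeta)$ depends on a key $\zeta$, the \emph{secret}. The secret of site $g$ is $\zeta\cdot g$. We call the nodes of $G(\zeta)$ \emph{points} and create them level by level.

The points of level 0, or \emph{base nodes}, are the pairs $(g,y)$ of a site and a key. A point of level $\ell$ has $\ell$ \emph{offsets} in $\{1,\dots,k-1\}$, and one base node, its \emph{$r$-anchor}, for each role $r$ of level $\ell$. A base node is its own anchor. The \emph{frame} of a point is the list of its offsets and of the sites of its anchors. We also use the word for the set of all points with that list.

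Two distinct points $x,x'$ of level $\ell\le m$ are \emph{rivals} in the following two cases.
\begin{itemize}
\item[(R1)] They have the same frame.
\item[(R2)] For some gate $\pi$ of level $\ell$ and some $s\neq0$, the frame of $x'$ arises from that of $x$ by multiplying every site on the right by $(\pi,s)$. The gate is not shut for the secrets of these sites. For each role $r$, the strings $y^r$ in the $r$-anchors of $x$ and $x'$ have the same first $d_r$ bits, and the last of these bits is $\sigma_r$.
\end{itemize}
For each ordered pair $(x,x')$ of rivals we add a path with $k$ edges from $x$ to $x'$, called a \emph{link}. Its $t$th inner node is a point of level $\ell+1$. The offsets of this point are those of $x$, followed by $t$. Its $r0$-anchor is the $r$-anchor of $x$, and its $r1$-anchor is the $r$-anchor of $x'$.

By induction, all sites in a frame of level $\ell$ have the same coordinates in $\Gamma_\ell,\dots,\Gamma_m$. So they agree on which gates of level $\ell$ are shut. Points of level $m+1$ have no rivals, and they are more than $2k$ away from every base node.

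Multiplying all sites on the left by $g^{-1}$ is an isomorphism from $G(\zeta)$ to $G(\zeta\cdot g)$. We call it a \emph{translation}. The anchors of adjacent points are $O(1)$ steps apart. We choose $h=\Theta(\tau)$ so large that the view of a point is determined by which gates are shut within $h-3$ steps of any one of its anchors.

\begin{lemma}\label{lem:view}
If $\zeta$ and $\zeta'$ agree in the first $h-2$ words of every string, then $G(\zeta)$ and $G(\zeta')$ have the same points with an anchor at site 1, and these points have the same views.
\end{lemma}

\begin{proof}
The first $b$ words of $y\cdot(\pi,s)$ depend only on the first $b+1$ words of $y$. So the first words of the secrets within $h-3$ steps of site 1 depend only on the first $h-2$ words of $\zeta$. First words decide which gates are shut.
\end{proof}

\subsection{The Mass of a Ball}

\begin{lemma}\label{lem:frame}
A frame of level $\ell\le m$ has mass at most $P_\ell2^{-w_\ell}$.
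\end{lemma}

\begin{proof}
After a translation, the frame $F$ contains site 1. Assign a gate to each point of $F$ as follows. Let $y$ be the key of its $r$-anchor. Let $d_r$ be the first position where $y^r$ differs from $\zeta^r$, or the first position of word $h$ if that comes earlier. Let $\sigma_r$ be the bit of $y^r$ there. The points assigned to a gate $\pi$ form a class $C$ in which the first $d_r$ bits of the $r$th string are fixed, for every $r$.

The gate $\pi$ can hit $\zeta$ only in word $h$. So it is not shut, and $\zeta\cdot(\pi,s)$ differs from $\zeta$ only in words with index $h-1$. The sites of $F$ have trivial $\Gamma_\ell$-coordinate, so they commute with $(\pi,s)$. By translation and Lemma~\ref{lem:view}, the frame $F\cdot(\pi,s)$ contains a copy of $C$ with the same keys and the same mass. The points in these $2^{w_\ell}$ copies are pairwise rivals. By Lemma~\ref{lem:mass}, $C$ has mass at most $2^{-w_\ell}$.
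\end{proof}

A base node $v'$ is a \emph{switch} of $v$ if there are rivals $x,x'$ and a role $r$ such that $v$ and $v'$ are the $r$-anchors of $x$ and $x'$. The next lemma uses only the way links are built and the fact that rivals have equal offsets. Its second case is needed in Section~\ref{sec:two}.

\begin{lemma}\label{lem:walk}
If a point $x$ is within distance $2k$ of a base node $v$, then one of the following holds.
\begin{enumerate}
\item Some anchor of $x$ is $v$ or a switch of $v$.
\item $\dist(v,x)=2k$ and $x$ is a base node. It is either a rival of a rival of $v$, or an anchor of a rival of a level-1 point that has $v$ as an anchor.
\end{enumerate}
\end{lemma}

\begin{proof}
Follow a shortest path from $v$ while maintaining a role $r$ of the current point. On entering a link from its first or its last end, append 0 or 1, respectively. On arriving at an end of a link, delete the last bit. If this is not the end indicated by that bit, the $r$-anchor is replaced by one of its switches. In all other cases the $r$-anchor is unchanged.

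For offsets $t_1,\dots,t_\ell$, let the cost of $r$ be $\sum_{r_j=0}t_j+\sum_{r_j=1}(k-t_j)$. Let $\Phi$ be the cost plus $k$ times the number of switches so far. Each edge changes $\Phi$ by $\pm1$, and an arrival without a switch decreases it. So there are at most two switches, and at most one gives the first case.

If there are two, the path has length $2k$, the final cost is 0, and $\Phi$ never decreases. Then the path ends at a base node, and it enters and leaves exactly two links. It either traverses them one after the other, or it enters the second from an inner node of the first. These are the two alternatives in the second case.
\end{proof}

The \emph{load} of a set $Q$ of base nodes is the sum of $\mu(x)$ over all pairs $(x,r)$ such that $x$ has level at most $m$ and its $r$-anchor is in $Q$. From now on $v=(1,\zeta)$, so the key of $v$ is the secret.

\begin{lemma}\label{lem:gate}
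Suppose that site 1 has load at most $\eta$ for every secret. For uniformly random $\zeta$, the switches of $v$ that arise from (R2) have expected load at most $\eta\sum_\ell2^\ell P_\ell$.
\end{lemma}

\begin{proof}
Fix a gate $\pi$ and a role $r$, and let $((\pi,s),y)$ be a switch of $v$ arising from them. By (R2), $y^r$ and $\zeta^r$ share their first $d_r$ bits, and $\pi$ hits $\zeta$ at $r$. As $\pi$ is not shut, some word precedes the one containing $d_r$. Write $\omega(\cdot)$ for that word of the $r$th string of a key. With $\zeta'=\zeta\cdot(\pi,s)$ we have $\omega(y)=\omega(\zeta)=\omega(\zeta')\oplus s$.

By translation, the load of the switch equals the load $\Lambda(\zeta',y)$ of $(1,y)$ in $G(\zeta')$. For each fixed $s$, the key $\zeta'$ is uniform. So the expected total load is at most
\[
\operatorname{E}_{\zeta'}\sum_y\Lambda(\zeta',y)\sum_s\mathbf 1[\omega(y)=\omega(\zeta')\oplus s]\;\le\;\eta ,
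\]
because the inner sum is 1. Now sum over $\pi$ and $r$.
\end{proof}

\begin{theorem}\label{thm:one}
For all constants $\alpha\ge2$ and $\beta<2(\alpha-1)$ there is a $c>0$ with the following property. For every algorithm there is an $n$-node instance with a node that is served by round $c\log n/\log\log n$ with probability $o(1)$.
\end{theorem}

\begin{proof}
Let $\Pi=2^{\lceil(2^m+1)\log h\rceil}$ and $w_\ell=(2^{\ell+2}-1)\log\Pi$. Then $k2^{m+2}P_\ell\le\Pi$ for every $\ell$.

Let $N_\ell$ bound the number of frames of level $\ell$ that have a given site in a given role. Such a frame of level $\ell+1$ is determined by one of level $\ell$, an offset, and either a generator of $\Gamma_\ell$ or the identity. So we may take $N_0=1$ and $N_{\ell+1}=N_\ell\cdot kP_\ell2^{w_\ell}$. This gives $N_\ell\le\Pi^{2^{\ell+2}-4}$, and hence $N_\ell2^{-w_\ell}\le\Pi^{-3}$. By Lemma~\ref{lem:frame}, each site has load at most $\sum_\ell2^\ell N_\ell P_\ell2^{-w_\ell}\le\Pi^{-2}$.

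Switches of $v$ that arise from (R1) lie at site 1. By Lemmas~\ref{lem:walk} and~\ref{lem:gate}, for some $\zeta$ the ball of radius $2k-1$ around $v$ has mass at most $\Pi^{-2}(1+\sum_\ell2^\ell P_\ell)\le1/\Pi$.

There are $h^{O(1)}$ generators, and keys have $O(h\log h)$ bits. A point is determined by its $O(1)$ anchors and offsets. So balls of radius $\tau+2k$ have $2^{O(h\log h)}$ points. Take $h$ to be a small constant times $\log n/\log\log n$ and apply Lemma~\ref{lem:mass}.
\end{proof}

\begin{corollary}\label{cor:large}
Fix $\epsilon>0$. If $2\le\alpha\le n^{1-\epsilon}$ and $\beta\le(2-\epsilon)(\alpha-1)$, then $\Omega(\alpha\log n/\log\log n)$ rounds are needed to serve each node with constant probability.
\end{corollary}

\begin{proof}
Let $k_0=\lceil5/\epsilon\rceil$. If $\alpha<(k_0+1)(k_0+2)$, use Theorem~\ref{thm:one}. Otherwise let $s=\lceil\alpha/(k_0+1)\rceil-1\ge\alpha/(k_0+2)$.

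Given a graph on $\lfloor\sqrt{n/\alpha}\rfloor$ nodes, replace each edge by a path of length $s$ and pad to $n$ nodes. Simulate the algorithm there, and move each chosen node to a nearest original node. A $T$-round algorithm is simulated in $T/s+O(1)$ rounds. In the original graph, the moved nodes are at pairwise distance at least $\alpha/s-1>k_0$. A served node is within distance $\beta/s+1/2<2k_0$ of one of them. Apply Theorem~\ref{thm:one} with $k=k_0$.
\end{proof}

\section{A Lower Bound for $\beta=2k$}\label{sec:two}

At distance $2k$ a path can switch twice, and Lemma~\ref{lem:gate} no longer suffices. We first treat $\alpha=2$, using three kinds of hidden information. Registers $S$ give the neighbors of $v$ much smaller mass than the reciprocal of their number. Registers $X$ hide $v$ within its own clique. Registers $Y$ hide the neighbors of $v$ within theirs.

\subsection{Labeled Skeletons}

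Let $h=\Theta(\tau)$, and let $K=h^{\Theta(1)}$ be a power of two. Let $M=0$ if $\alpha=2$, and $M=10h$ otherwise. Put
\[
a_i=K^{h+1-i},\quad a=a_1,\quad W=5\log a,\quad B=hW,\quad H=(M+1)h,\quad L=HB.
\]
A string in $\{0,1\}^L$ is cut into $H$ \emph{blocks}, and each block into $h$ \emph{segments} of $W$ bits. Below, $\poly(h)$ denotes a power of $h$ whose exponent does not depend on that of $K$. We choose $K$ so that every term $\poly(h)/K$ is $o(1)$.

\paragraph{Labels}
There are registers $S_i$ for $i\le h$, $X_b$ for $b\le H$, and $Y_{b,s}$ for $b\le H$ and $s\le h$. Their \emph{ranks} are $i$, $\lceil b/(M+1)\rceil$, and $s$. A \emph{label} either fills a register with a word or gives it a \emph{blank} $\bot_\kappa$ with a tag $\kappa$. For $z\in\{0,1\}^L$, the label $\lambda_z$ fills $S_i$ with the empty word, $X_b$ with block $b$ of $z$, and $Y_{b,s}$ with segment $s$ of that block. A label is \emph{regular} if it arises from $\lambda_z$ by blanking some registers.

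\paragraph{Ports}
A \emph{port} has a size, a \emph{shape} $\kappa$, and some \emph{clauses}. A clause consists of a test on the label and a list of target registers, each with a word. A clause without targets is \emph{closing}. All our ports satisfy three conditions:
\begin{itemize}
\item no register is targeted twice by a port, or both tested and targeted by it;
\item the test for a target of rank $\rho$ reads only ranks at most $\rho+1$;
\item closing tests read only rank 1.
\end{itemize}
A port is \emph{open} for a label if no closing test holds. A target is \emph{active} if its test holds and it contains either its word or $\bot_\kappa$, where $\kappa$ is the shape of the port. An open port with no active target is \emph{quiet}.

\paragraph{Skeletons}
The \emph{skeleton} $\Sk(\lambda)$ is a rooted hypertree of labeled \emph{clusters}. The root has label $\lambda$. For each cluster $c$ and each port $p$ open for its label, other than the port through which $c$ was created, we add a hyperedge whose size is that of $p$. It consists of $c$ and new clusters, the \emph{$p$-children} of $c$. All children but one have the label of $c$ with every active target set to $\bot_\kappa$. The last has the label of $c$ with every active target toggled between its word and $\bot_\kappa$. All members of the hyperedge agree that $p$ is open and agree on its active targets.

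\begin{lemma}\label{lem:skel}
\begin{enumerate}
\item The clusters of $\S k(\lambda)$ to depth $h-3$, and their open ports, depend only on the registers of $\lambda$ of rank at most $h-2$.
\item Suppose the active targets of $p$ in $\lambda$ are all filled or all blank. If a $p$-child of the root has label $\lambda'$, then $\Sk(\lambda)$, rerooted at that child, is isomorphic to $\Sk(\lambda')$.
\end{enumerate}
\end{lemma}

\begin{proof}
A child's registers of rank at most $\rho$ are determined by its parent's registers of rank at most $\rho+1$. This gives Part 1. In Part 2, one member of the hyperedge has all active targets filled, and the others have them all blank. Starting from any member, the construction produces this same multiset of labels. Everything else attached to a member depends only on its label.
\end{proof}

\subsection{The Case $\alpha=2$}\label{sec:base}

A \emph{base port} has a shape $(i,j)$ with $i\le h$ and $j\le L$, and it has size $a_i$. Let position $j$ lie in segment $s$ of block $b$. The port also has a \emph{window}, which specifies bits for the positions from the start of block $b-1$ (or block 1, if $b=1$) through $j$. A string \emph{matches} the port if it has these bits. The port has three clauses.
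\begin{center}
\begin{tabular}{|l|l|l|}
\multicolumn{1}{l}{\sc Test}&\multicolumn{1}{l}{\sc Target}&\multicolumn{1}{l}{\sc Word}\\\hline
$S_i$ is filled & $S_{i-1}$ & empty\\
$X_b$ begins with the window's part of block $b$ & $X_{b-1}$ & block $b-1$ of the window\\
$Y_{b,s}$ begins with the window's part of segment $s$ & $Y_{b,s-1}$ & segment $s-1$ of that block\\\hline
\end{tabular}
\end{center}
A test fails on a blank register. A clause whose target would have index 0 is closing.

The \emph{base graph} on a skeleton has a node $(c,u)$ for each cluster $c$ and string $u\in\{0,1\}^L$. Each cluster is a clique. Nodes $(c,u)$ and $(c',u')$ are also adjacent if $c$ and $c'$ share a hyperedge of a base port of shape $(i,j)$, both strings match the port, and they have the same first $j$ bits.

We take $h$ so large that, by Lemma~\ref{lem:skel}, masses at the root do not depend on registers of rank $h$. The hard node is $v=(\mathrm{root},z)$ in the graph on $\Sk(\lambda_z)$.

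\begin{lemma}\label{lem:cluster}
Let $\lambda$ be regular, and suppose that $S_i$ is blank or $i=h$. Then the root cluster of $\Sk(\lambda)$ has mass at most $(L+1)/a_i$.
\end{lemma}

\begin{proof}
We may blank all registers of rank $h$. Let $b^\star$ be the first block with $X_{b^\star}$ blank. Let $j^\star$ be the first position of the first segment $s$ of that block with $Y_{b^\star,s}$ blank. Assign to a string $u$ its first $j$ bits, where $j$ is the smaller of $j^\star$ and the first position at which $u$ differs from $z$. At most $L+1$ prefixes occur.

For each such prefix, the matching port of shape $(i,j)$ fails all three tests, so it is quiet. Its $a_i$ members are roots of isomorphic skeletons. Their nodes with this prefix form one clique. So the nodes with this prefix in the root have mass at most $1/a_i$.
\end{proof}

Consider a label obtained from $\lambda_z$ by giving fixed blanks to a fixed set of registers. Segment $s$ of block $b$ is \emph{erased} if $X_b$ is blank, and $Y_{b,s}$ is blank or $s=h$. Masses at the root do not depend on the erased segments of $z$. For uniformly random $z$ we therefore have:
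\begin{equation}\label{eq:erase}
\parbox{5.4in}{In a cluster with this label, the nodes that agree with $z$ on $e$ given erased segments have expected mass at most $2^{-eW}$.}
\end{equation}

\begin{lemma}\label{lem:twoball}
For uniformly random $z$, the ball of radius 2 around $v$ in the base graph has expected mass at most $\poly(h)/K$.
\end{lemma}

\begin{proof}
The root cluster has mass at most $(L+1)/K$. Now consider an open port $p$ of the root, of shape $(i,j)$. Its $S$-test holds, so $i\ge2$. Its children have regular labels with $S_{i-1}$ blank, so each has mass at most $(L+1)/a_{i-1}$. A walk of at most two edges from $v$ that ends outside the root has one of three forms.

\emph{It ends in a $p$-child, and $z$ matches $p$.} There is one such port per shape, and it contributes at most $a_i(L+1)/a_{i-1}=(L+1)/K$.

\emph{It takes a clique edge and then a $p$-edge.} Its endpoint matches $p$. The children of ports of a given shape have at most four different labels, and a string matches only one port of that shape. So each shape contributes at most $4(L+1)/K$.

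\emph{It takes a $p$-edge to a cluster $c'$, and then a $q$-edge to a cluster $c''$, where $q\ne p$.} Let $j$ lie in block $b$. Since $z$ matches $p$ and $p$ is open, $b\ge2$ and all three targets are active. So $X_{b-1}$ is blank at $c'$, while no $Y_{b-1,s}$ is.

Let $q$ have shape $(i',j')$, with $j'$ in block $b'$. The middle node of the walk matches both ports, so their shapes differ. All blanks at $c'$ have tag $(i,j)$, so all active targets of $q$ are filled. By Lemma~\ref{lem:skel}, $c''$ is the root of the skeleton of its own label, which is regular. The endpoint agrees with $z$ on the first $\min\{j,j'\}$ bits. We claim that these bits contain a segment erased at $c''$.
\begin{itemize}
\item If $b'\ge b$, take the last segment of block $b-1$.
\item If $b'=b-1$, then $z$ matches $q$ and the $Y$-test of $q$ holds. As $q$ is open, it blanks the $Y$-register of the segment before the one containing $j'$. Take that segment.
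\item If $b'\le b-2$, then $z$ matches $q$ and the $X$-test of $q$ holds. So $q$ blanks $X_{b'-1}$. Take the last segment of block $b'-1$.
\end{itemize}
For a given pair of shapes there are at most eight patterns of blanks at $c''$, and the endpoint's string determines $q$. By (\ref{eq:erase}), the pair contributes at most $8a^22^{-W}=8a^{-3}$ in expectation.

There are $hL=\poly(h)$ shapes, and the lemma follows.
\end{proof}

\subsection{The Case $\alpha\ge3$}

We now use the base graph as level 0 of the construction in Section~\ref{sec:one}. The delicate points are those of level 1, because a walk can enter a link at $v$, jump to a rival link, and leave it at the other end. We give them two more kinds of ports, which add no edges to the base graph.

\paragraph{Short and long ports}
For each $i\le h$ there is a \emph{short port}. It has shape $i$, size $a_i$, and only the $S$-clause.

Call a base port \emph{$X$-active} if its $X$-target exists and is active. A \emph{long port} is specified by a base port $p$, a role $r\in\{0,1\}$, a \emph{cut}, and a window. Let the position $j$ of $p$ lie in block $b$. There are two kinds of cuts.
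\begin{itemize}
\item The cut is a position $j'$ in a block $b'\le b-2$. The \emph{prefix} of a string is its first $j'$ bits. The test is that $X_{b'}$ begins with the window's part of block $b'$.
\item The cut is the symbol $*$, and we put $b'=b-1$. The prefix of a string consists of the blocks before $b'$. The test is that $p$ is $X$-active.
\end{itemize}
In both cases the window specifies the bits of a prefix from block $\max\{1,b'-M\}$ on. The targets are $X_{b'-M},\dots,X_{b'-1}$, with their words taken from the window. If $b'\le M$, the clause is closing. The size is $2^{4B}$. The shape consists of the shape of $p$, the role, and the cut. The three conditions on ports hold by our choice of ranks.

\paragraph{The graph}
There are no gates of level 0. A site is now a pair $(c,g)$ of a cluster and an element of $\Gamma=\Gamma_1\times\dots\times\Gamma_m$, and $\Gamma$ acts on the second coordinate. A base node $(c,g,u,y)$ has both a string $u$ and a key $y$. Two distinct base nodes are rivals if they have the same $g$ and their pairs $(c,u)$ are equal or adjacent in the base graph.

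A frame of level 1 is \emph{inner} if its two sites coincide. Otherwise its clusters share a hyperedge of some base port $p$, and it is a \emph{$p$-frame}. Rules (R1) and (R2) define rivals at levels $\ell\ge1$, except that (R2) does not apply to inner frames. Two level-1 points with the same offset and the same $g$ are also rivals in the following cases.
\begin{itemize}
\item[(R3)] They lie in inner frames whose clusters share a hyperedge of a short port.
\item[(R4)] They lie in $p$-frames, and their $r$-anchors lie in distinct members of a hyperedge of a long port for $(p,r)$. The strings of these anchors have the same prefix, and it agrees with the window.
\end{itemize}
Links are added as before. We choose $h=\Theta(\tau)$ so that views depend only on the ports and gates within $h-3$ steps, where crossing a hyperedge also counts as a step. Lemmas~\ref{lem:view}--\ref{lem:gate} hold with the same proofs, with Lemma~\ref{lem:frame} restricted to frames to which (R2) applies. So do Lemmas~\ref{lem:cluster} and~\ref{lem:twoball}, once masses are summed over keys.

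Set $2^{w_1}=a^3$. A site occurs in at most $2^{3B}$ pairs of a frame of level at most 1 and a role. A frame of level 1 has rivals in $2^{O(MB)}$ frames. So by Lemma~\ref{lem:frame} we can choose $w_2,\dots,w_m=O(MB)$ in turn so that
\begin{equation}\label{eq:high}
\text{points of level at least 2 contribute at most $2^{-10B}$ to the load of any site.}
\end{equation}
Note that $P_\ell=\poly(h)$ for every $\ell$.

\begin{lemma}\label{lem:load}
Let $\lambda$ be regular, and suppose that $S_i$ is blank or $i=h$. Let $Q$ be a set of base nodes at one site of the root of $\Sk(\lambda)$. Suppose that the strings in $Q$ match at most one $X$-active base port of each shape. Then $Q$ has load at most $\poly(h)/a_i$.
\end{lemma}

\begin{proof}
Level 0 is handled by Lemma~\ref{lem:cluster}, and levels above 1 by (\ref{eq:high}). As in Lemma~\ref{lem:cluster}, we may treat short port $i$ as quiet. By (R3), each inner frame then has mass at most $1/a_i$.

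At most $2khLa$ frames of $X$-active ports have an anchor in $Q$. By Lemma~\ref{lem:frame}, each has mass at most $P_1/a^3$.

Finally, consider a $p$-frame in which the root has role $r$, where $p$ is not $X$-active. Assign to each point a cut. It is the first position in blocks $1,\dots,b-2$ at which the string of its $r$-anchor differs from $z$, or at which a block with a blank $X$-register begins. If there is no such position, it is $*$. At most $L+1$ prefixes occur, and for each of them the corresponding long port is quiet.

Each of the $2^{4B}$ members of that port has a copy of the frame with the same masses. By (R1) and (R4), the points with this prefix in these copies are pairwise rivals. So the frame has mass at most $(L+1)2^{-4B}$, and all such frames together contribute at most $(L+1)2^{-B}$.
\end{proof}

The hypothesis on $Q$ holds automatically if no $X$-register is blank, since the label then determines the window of an $X$-active port of each shape.

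\begin{lemma}\label{lem:big}
Let $v=(\mathrm{root},1,z,\zeta)$ in the graph on $\Sk(\lambda_z)$ with secret $\zeta$. For uniformly random $z$ and $\zeta$, the ball of radius $2k$ around $v$ has expected mass at most $\poly(h)/K$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:walk}. Base nodes that are rivals of rivals of $v$ are covered by Lemma~\ref{lem:twoball}. The site of $v$ has load $\poly(h)/K$ by Lemma~\ref{lem:load}. It remains to consider rivals $x,x'$ such that $v$ is an anchor of $x$. We must bound the load of the resulting switches and, when $x$ has level 1, the mass of the other anchor of $x'$.

\emph{Base rivals in another cluster.} The switch lies in a $p$-child of the root, where $p$ has shape $(i,j)$, and both $z$ and the switch match $p$. The only blank $X$-register of the child has tag $(i,j)$, and the switch matches no other port of that shape. So Lemma~\ref{lem:load} applies, with $S_{i-1}$ blank. Each shape contributes at most $a_i\poly(h)/a_{i-1}$.

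\emph{Rule (R1).} The switch lies at the site of $v$. If $x$ has level 1, the other anchor of $x'$ is covered by Lemma~\ref{lem:twoball}.

\emph{Rule (R2).} By Lemma~\ref{lem:gate}, the switches have expected load $\poly(h)/K$. Suppose $x$ has level 1. Then it lies in a $p$-frame, where $z$ matches $p$ and the position of $p$ is in a block $b\ge2$. The other anchor of $x'$ lies at a site $(c',(\pi,s))$ with $c'$ a $p$-child of the root, and its string matches $p$. It therefore agrees with $z$ on the last segment of block $b-1$, which is erased at $c'$. There are at most $hL\cdot a\cdot P_1a^3$ such sites. By (\ref{eq:erase}) they contribute $\poly(h)/a$.

\emph{Rule (R3).} Both anchors of $x'$ lie in a child of some short port $i$ of the root. This child has $S_{i-1}$ blank and no blank $X$-register. By Lemma~\ref{lem:load}, each $i$ contributes at most $a_i\poly(h)/a_{i-1}$.

\emph{Rule (R4).} Here $x$ lies in a $p$-frame, where $z$ matches $p$. The long hyperedge belongs to the root or to a $p$-child of it. The prefix is that of $z$, and in both clusters the test holds. Since the long port is open, it has $M$ targets. They are all filled and active, so its children have these $M$ registers blank.

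Both anchors of $x'$ lie in the $p$-hyperedge of such a child, and both have the prefix of $z$. The long port does not change the registers that $p$ tests or targets. So the targets of $p$ are all filled or all blank there, and Lemma~\ref{lem:skel} applies to every member of this hyperedge. In each member the last segments of the $M$ blocks are erased, and both anchors agree with $z$ on them.

The number of these clusters is at most $hL\cdot a\cdot2(L+1)\cdot2^{4B}\cdot a\le2^{5B}$. Every frame has mass at most 1, so the argument for (\ref{eq:erase}) applies to each frame and role. With (\ref{eq:high}) and $MW=10B$, the expected load of these anchors is at most $2^{5B}(2^{3B}2^{-10B}+2^{-10B})\le2^{1-2B}$.
\end{proof}

\begin{theorem}\label{thm:two}
For every constant $\alpha\ge2$ and $\beta=2(\alpha-1)$ there is a $c>0$ with the following property. For every algorithm there is an $n$-node instance with a node that is served by round $c(\log n/\log\log n)^{1/4}$ with probability $o(1)$. For $\alpha=2$ the exponent $1/4$ can be replaced by $1/3$.
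\end{theorem}

\begin{proof}
By Lemma~\ref{lem:twoball} or Lemma~\ref{lem:big}, some choice of $z$ and $\zeta$ gives the ball of radius $2k$ around $v$ mass $o(1)$. We have $B=O(h^2\log h)$. The numbers of ports and generators, and the sizes of ports, are $2^{O((M+1)B)}$. Strings and keys have $O(h(M+1)B)$ bits. So balls of radius $\tau+2k$ have $2^{O(h(M+1)B)}$ nodes. This is $2^{O(h^3\log h)}$ for $\alpha=2$, and $2^{O(h^4\log h)}$ otherwise. Choose $h$ as large as $n$ allows and apply Lemma~\ref{lem:mass}.
\end{proof}

\begin{remark}
The lower bounds use the algorithm only through Lemma~\ref{lem:mass}, whose proof needs only that the joint distribution of nearby outputs depends on the surrounding ball. They therefore also hold with shared randomness and in the quantum $\LOCAL$ model.
\end{remark}

\section{Conclusions}\label{sec:concl}

For constant $\alpha$, the local complexity of $(\alpha,\beta)$-ruling sets is $\Theta(\log n/\log\log n)$ below $\beta=2k$. It is a smaller power of $\log n$ at $\beta=2k$, and $O(\log\log n)$ above $\beta=5k/2$. The first transition is sharp for every $\alpha$. The second shows that simulation in the power graph can lose an exponential factor.

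Three questions are left open. First, we have not located the second transition. The smallest undecided pairs are $(3,5)$ and $(4,7)$. Second, at $\beta=2k$ the exponent lies between $1/4$ and $1/2$, and between $1/3$ and $1/2$ for $\alpha=2$. Third, Theorem~\ref{thm:alg} does not cross the union bound barrier. One cluster can influence the fate of very many nodes, so the shattering argument of BEPS does not apply directly. We do not know whether $\poly(\log\log n)$ rounds suffice with high probability when $5k/2<\beta<3k$.

\end{document}
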